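# What can be verified from the gradient and the Hessian at a numerical solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimization problems in a Hilbert space where the only available data are the gradient $g$ and the coercive Hessian $H$ at one admissible point, together with a center-Lipschitz constant $M$ of the Hessian. For every closed convex admissible set, we find the critical value of $M$ below which these data guarantee a local solution with coercive Hessian, and above which they do not. For unconstrained problems, we also find the critical value for the mere existence of a local minimum. It depends on the essential spectrum of $H$. In the unconstrained finite-dimensional case, a local minimum is guaranteed if and only if $\|Hv\|^2>2M\|v\|\,|(g,v)|$ for all $v\ne0$. Without constraints, both critical values exceed the Kantorovich bound unless $g$ is an eigenvector for the bottom of the spectrum.

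**Mathematics Subject Classification (2020).** Primary 49K27; Secondary 65G20, 65J15, 90C48.

**Keywords.** sufficient optimality conditions, numerical verification, Kantorovich theorem, existence of local minima, essential spectrum.

## 1. Introduction

Let $U$ be a real Hilbert space, let $U_{ad}\subset U$ be non-empty, closed and convex, and let $f\in C^2(U)$. We are interested in local solutions of
$$\min_{u\in U_{ad}}f(u).\tag{1.1}$$
We regard $f'(u)$ as an element of $U$ and $f''(u)$ as a self-adjoint operator. A point $\bar u\in U_{ad}$ is *stationary* if
$$(f'(\bar u),u-\bar u)\ge0\quad\forall u\in U_{ad}.\tag{1.2}$$
It satisfies the strong second-order sufficient condition (SSC) if, in addition, $f''(\bar u)$ is coercive on $U$.

Since $\bar u$ is unknown, Rösch and Wachsmuth [14] proposed to deduce SSC from information at a known point $u_h\in U_{ad}$. They assume that for admissible $u$
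$$(f'(u_h),u-u_h)\ge-\epsilon\|u-u_h\|,\qquad f''(u_h)\ge\alpha I,\qquad \|f''(u)-f''(u_h)\|\le M\|u-u_h\|,\tag{1.3}$$
where $\alpha>0$ and the last inequality is needed only on a suitable ball. If
$$2M\epsilon<\alpha^2,\tag{1.4}$$
then a point satisfying SSC exists near $u_h$. A cubic in one variable shows that no better condition can be written in terms of $\epsilon,\alpha,M$.

The numbers $\epsilon$ and $\alpha$, however, only summarize the vector $g=f'(u_h)$ and the operator $H=f''(u_h)$. When (1.4) fails, one does not know whether the test was too crude or the data were insufficient. This leads to the following question.

> *For which triples $(g,H,M)$ does every objective consistent with them have a solution satisfying SSC? For which triples does it have a local solution at all?*

We will determine the critical value of $M$ in the first question for arbitrary $U_{ad}$, and in the second question for $U_{ad}=U$. Without constraints, both answers come from one formula. Let $\alpha$ be the bottom of the spectrum of $H$, let $\beta$ be the bottom of its essential spectrum, and set
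$$m(b):=\inf_{\|v\|=1,\ (g,v)\ne0}\ \max_{0<\rho\le b}\ \frac{\rho\|Hv\|-\rho^2/2}{|(g,v)|},\qquad \alpha\le b\le\infty.\tag{1.5}$$
The critical value for SSC is $m(\alpha)$, and the one for existence is $m(\beta)$. In finite dimensions we have $\beta=\infty$, and a local minimum is guaranteed if and only if
$$2M\|v\|\,|(g,v)|<\|Hv\|^2\quad\forall v\ne0.\tag{1.6}$$
Thus it is necessary and sufficient to check (1.4) direction by direction. If (1.6) fails, a cubic polynomial is a counterexample. Hence this criterion is also exact in the usual class of functions with $M$-Lipschitz Hessian. We do not determine the critical value for SSC in that smaller class, see the end of Section 4.

Let us relate this to earlier work. For control problems, the verification of SSC was also studied in [13, 2], using the structure of the state equation. From the data $(g,H,M)$ alone, the Kantorovich theorem [8] gives the condition $2M\|H^{-1}g\|<\alpha$. See [16] for center-Lipschitz hypotheses and [7] for optimal error bounds. These results are sharp in terms of their scalar parameters, whereas we ask for sharpness at each individual pair $(g,H)$.

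It is well known that topological existence theorems can apply when contraction arguments do not [3, 10]. For quadratic systems, [5] gives solvability conditions that are tight up to a constant factor. Exact interpolation conditions for Lipschitz Hessians are derived in [15] for functions of one variable, where all thresholds of this article coincide. We are not aware of an earlier exact characterization for prescribed $g$ and $H$ in higher dimensions.

The article is organized as follows. Section 2 treats SSC under convex constraints, including optimal error bounds. Section 3 is concerned with existence. The critical constants are compared in Section 4 and evaluated for an example in Section 5.

## 2. The critical constant for the second-order condition

After a translation we have $u_h=0$. We write $B_r$ for the closed ball of radius $r$ around $0$. The following is assumed throughout.

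**Assumption 2.1.** It holds $0\in U_{ad}$ and $g\in U$. The operator $H$ is bounded and self-adjoint with $\alpha:=\min\operatorname{spec}(H)>0$. There is $u\in U_{ad}$ with $(g,u)<0$.

The last requirement only excludes the case that $u_h$ itself satisfies SSC. The objectives consistent with the data form the class
$$\mathcal F(M):=\{f\in C^2(U):\ f'(0)=g,\ f''(0)=H,\ \|f''(u)-H\|\le M\|u\|\ \ \forall u\in U\}.$$
Our positive results use the bound on $f''$ only on the ball that appears in their proofs. Our counterexamples satisfy it everywhere. For $f\in\mathcal F(M)$, the remainder $w_f(u):=f'(u)-g-Hu$ obeys
$$\|w_f(u)\|\le\tfrac M2\|u\|^2.\tag{2.1}$$

Let $S(w)$ be the solution of the perturbed quadratic problem
$$\min_{u\in U_{ad}}\ (g+w,u)+\tfrac12(Hu,u).$$
The map $S$ is Lipschitz with constant $1/\alpha$, and $u$ is stationary for $f$ if and only if $u=S(w_f(u))$. This is the fixed-point formulation used by Robinson [12]. We define
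$$\varphi(s):=\sup_{\|w\|\le s}\|S(w)\|,\qquad \eta:=\varphi(0)=\|S(0)\|>0.$$
The function $\varphi$ is non-decreasing and Lipschitz with constant $1/\alpha$. Therefore $r\mapsto\varphi(\alpha r/2)$ is a contraction of $[0,\infty)$ with constant $1/2$. Let $r_0$ be its fixed point, and set
$$M_{\rm ssc}:=\alpha/r_0.$$
We have $\eta\le r_0\le2\eta$. Testing the variational inequality for $S(0)$ with $u=0$ gives $\eta\le\epsilon/\alpha$ for every $\epsilon$ as in (1.3). Hence
$$\frac{\alpha^2}{2\epsilon}\le\frac{\alpha}{2\eta}\le M_{\rm ssc}\le\frac\alpha\eta.\tag{2.2}$$

We will prove that $M_{\rm ssc}$ is the critical constant. Two constructions are needed. The first shows that every vector allowed by (2.1) occurs as the remainder of a gradient. It uses the harmonic cubic $\operatorname{Re}\zeta^3$, the elliptic umbilic of catastrophe theory.

Let $x\ne0$ and $w$ be given, and put $E=\operatorname{span}\{x,w\}$. Choose a real-linear map $\zeta:U\to\mathbb C$ that is isometric on $E$, vanishes on $E^\perp$, and satisfies $\zeta(x)=\|x\|$. Define
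$$p(u):=(g,u)+\tfrac12(Hu,u)+c(u),\qquad c(u):=\frac{\operatorname{Re}\big(\overline{\zeta(w)}\,\zeta(u)^3\big)}{3\|x\|^2},\qquad L:=\frac{2\|w\|}{\|x\|^2}.\tag{2.3}$$

**Lemma 2.2.** *The Hessian of $p$ is Lipschitz with constant $L$. It holds $p\in\mathcal F(L)$ and $p'(x)=g+Hx+w$. If $u_1,u_2$ are stationary points of $p$ with positive semidefinite Hessians, then $z=u_2-u_1$ satisfies*
$$(p''(u_1)z,z)=(p''(u_2)z,z)=p'''[z,z,z]=0.$$

*Proof.* We have $(c'(x),z)=\operatorname{Re}(\overline{\zeta(w)}\zeta(z))=(w,z)$ for all $z$, and
$$p'''[z_1,z_2,z_3]=2\|x\|^{-2}\operatorname{Re}\big(\overline{\zeta(w)}\zeta(z_1)\zeta(z_2)\zeta(z_3)\big).$$
This proves the first assertions. Adding the variational inequalities for $u_1$ and $u_2$, and using that $p''$ is affine, we get
$$0\ge(p'(u_2)-p'(u_1),z)=\tfrac12(p''(u_1)z,z)+\tfrac12(p''(u_2)z,z).$$
Both quadratic terms must vanish, and so does their difference $p'''[z,z,z]$. □

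The last argument belongs to the known theory of local minima of cubics, see [1].

The second construction changes the Hessian at $x$ and keeps the gradient there. It is a logarithmic cut-off. Fix a smooth function $\chi$ with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$.

**Lemma 2.3.** *Let $p$ be given by (2.3) with $L<M$. Let $A(t)$, $t\in\mathbb R$, be a smooth path of bounded self-adjoint operators with*
$$A(t)=p''(x)\ \text{ for }t\le0,\qquad \sup_t\|A(t)-H\|<M\|x\|.$$
*Assume that $A(t)\to A_\infty$ and $A'(t),A''(t)\to0$ in norm as $t\to\infty$. For $\delta>0$ and $z\neq 0$ set $\tau=\tau(z)=\delta\log(\delta/\|z\|)$ and*
$$f(x+z):=p(x)+(p'(x),z)+\tfrac12(A(\tau)z,z)+\chi(\|z\|/\delta)\,c(z),\qquad f(x):=p(x).\tag{2.4}$$
*Then, for all small $\delta$, it holds $f\in\mathcal F(M)$, $f'(x)=p'(x)$, $f''(x)=A_\infty$, and $f(x+z)=p(x+z)$ for $\|z\|\ge2\delta$. Moreover, with $C$ independent of $\delta$,*
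$$\|f''(x+z)-A(\tau)\|\le\begin{cases}C\delta\,(\|A'(\tau)\|+\|A''(\tau)\|),&0<\|z\|\le\delta,\\ C\delta,&\delta\le\|z\|\le2\delta.\end{cases}\tag{2.5}$$

*Proof.* For $\|z\|\ge\delta$ we have $A(\tau)=p''(x)$. So for $\|z\|\ge2\delta$, formula (2.4) is the Taylor expansion of $p$ at $x$.

Let $Q(z)=\frac12(A(\tau)z,z)$. Its derivatives are
$$Q'=Az+\tfrac12(A'z,z)\tau',$$
$$Q''=A+A'z\otimes\tau'+\tau'\otimes A'z+\tfrac12(A''z,z)\,\tau'\otimes\tau'+\tfrac12(A'z,z)\,\tau''.$$
Since $\|\tau'\|=\delta/\|z\|$ and $\|\tau''\|=\delta/\|z\|^2$, we obtain
$$\|Q''-A\|\le\tfrac52\delta\|A'\|+\tfrac12\delta^2\|A''\|.$$
The last term of (2.4) vanishes for $\|z\|\le\delta$, and its Hessian is $O(\delta)$ for $\|z\|\le2\delta$. This proves (2.5).

As $z\to0$, we have $Q'(z)=A_\infty z+o(\|z\|)$ and $Q''(z)\to A_\infty$. Thus $f$ is $C^2$ with the stated derivatives at $x$. Finally, if $\delta$ is small, then $2\delta<\|x\|$, and for $\|z\|\le2\delta$
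$$\|f''(x+z)-H\|\le\sup_t\|A(t)-H\|+O(\delta)\le M(\|x\|-2\delta)\le M\|x+z\|.$$
Hence $f\in\mathcal F(M)$. □

**Theorem 2.4.** *Let Assumption 2.1 hold.*

(a) *Let $0<M<M_{\rm ssc}$. Then $r=\varphi(Mr^2/2)$ has a unique solution $r_M\in[0,r_0]$. Every $f\in\mathcal F(M)$ has exactly one stationary point $\bar u$ in $B_{r_0}$, and*
$$\|\bar u\|\le r_M,\qquad f''(\bar u)\ge(\alpha-Mr_M)I,\qquad\alpha-Mr_M>0.$$
*Neither the error bound nor the coercivity bound can be improved in $\mathcal F(M)$.*

(b) *Let $M>M_{\rm ssc}$. Then there is $f\in\mathcal F(M)$ for which no point of $U_{ad}$ satisfies SSC.*

*Proof.* Fix a smooth function $\psi:\mathbb R\to(0,1]$ with $\psi(t)=1$ for $t\le0$ and $\psi(t)=e^{-t}$ for $t\ge1$. Then $|\psi'|+|\psi''|\le C\psi$.

(a) Set $q=Mr_0/\alpha<1$. The map $r\mapsto\varphi(Mr^2/2)$ sends $[0,r_0]$ into itself and is Lipschitz there with constant $q$. This gives $r_M$, and $r_M\ge\eta>0$. By (2.1), the map $u\mapsto S(w_f(u))$ sends each of the sets $B_{r_0}\cap U_{ad}$ and $B_{r_M}\cap U_{ad}$ into itself. It is Lipschitz on them with the same constant $q$. The contraction principle gives $\bar u$ and the error bound. The coercivity bound follows from the definition of $\mathcal F(M)$.

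To prove optimality, take $0\le r<r_M$. Then $\varphi(Mr^2/2)\ge r_M-q(r_M-r)>r$. So there is $w$ with $\|w\|\le Mr^2/2$ such that $x=S(w)$ satisfies $r<\|x\|\le r_M$. The cubic (2.3) has $L<M$, and $x$ is stationary for it. Apply Lemma 2.3 with
$$A(t)=\psi(t)p''(x)+(1-\psi(t))(H-MrI).$$
For the resulting $f$ we have $\bar u=x$, $\|\bar u\|>r$, and $\min\operatorname{spec}f''(\bar u)=\alpha-Mr$. Now let $r\to r_M$.

(b) Set $r=\alpha/M<r_0$. Then $\varphi(\alpha r/2)\ge r_0-(r_0-r)/2>r$. Choose $w$ with $\|w\|\le\alpha r/2$ such that $x=S(w)$ satisfies $\|x\|>r$. For the cubic (2.3) it follows that
$$x\text{ is stationary},\qquad L\|x\|<\alpha<M\|x\|,\qquad p''(x)\ge c_0I,\tag{2.6}$$
where $c_0=\alpha-L\|x\|>0$. Apply Lemma 2.3 with
$$A(t)=\psi(t)p''(x)+(1-\psi(t))(H-\alpha I).$$
Here $\|A(t)-H\|\le\alpha$, $A(t)\ge c_0\psi(t)I$, and $\|A'\|+\|A''\|\le C\psi$. By (2.5), $f''(x+z)$ is positive semidefinite for $\|z\|\le2\delta$ if $\delta$ is small.

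Suppose that $u$ satisfies SSC for $f$. Since $f''(x)=H-\alpha I$ is not coercive, $u\ne x$. If $\|u-x\|\ge2\delta$, then $u$ satisfies SSC for $p$, which contradicts Lemma 2.2. If $0<\|u-x\|<2\delta$, then $f''$ is semidefinite on the segment from $x$ to $u$ and coercive near $u$. This gives $(f'(u)-f'(x),u-x)>0$, which is impossible for two stationary points. □

With constraints, the evaluation of $\varphi$ is in general a non-convex problem, but any upper bound for it gives a valid test. The bound $\varphi(s)\le(\epsilon+s)/\alpha$ leads back to (1.4). Without constraints, the problem reduces to one scalar variable, as we show next.

## 3. On existence of local minima

From now on $U_{ad}=U$. Then $g\ne0$ and $\eta=\|H^{-1}g\|$. Let $\beta\ge\alpha$ be the bottom of the essential spectrum of $H$, with $\beta=\infty$ if $\dim U<\infty$.

### A scalar formula for the critical constants

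For $b\in[\alpha,\infty]$ and $\sigma>0$ we set
$$\rho_\sigma:=\min\{b,\sqrt{2\sigma}\},\qquad k_b(\sigma):=\rho_\sigma^2-\frac{\rho_\sigma^4}{4\sigma}.$$
The function $k_b$ is $C^1$, with $0<k_b(\sigma)\le\sigma$ and $k_b'(\sigma)=\rho_\sigma^4/(4\sigma^2)\le1$. Further, let
$$\gamma(\sigma):=(g,(H^2-\sigma I)^{-1}g)\ge\eta^2,\qquad0<\sigma<\alpha^2.$$

The following duality is related to the S-lemma [11] and, for $b=\infty$, to Duffin's theory of overdamped pencils [4]. The endpoint $\sigma=\alpha^2$ is handled like the hard case of trust-region problems [9]. We give a direct proof because we will need the extremal vector.

**Lemma 3.1.** *For $b\in[\alpha,\infty]$, the number (1.5) satisfies*
$$m(b)^2=\sup_{0<\sigma<\alpha^2}\frac{k_b(\sigma)}{\gamma(\sigma)}.\tag{3.1}$$
*For every $\sigma\in(0,\alpha^2)$ it holds*
$$\sqrt{k_b(\sigma)/\gamma(\sigma)}\;|(g,v)|\le\rho_\sigma\|Hv\|-\tfrac12\rho_\sigma^2\|v\|\quad\forall v\in U.\tag{3.2}$$
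*If $\alpha$ is an eigenvalue of $H$, there are $\sigma\in(0,\alpha^2]$ and $\xi\in U$ with*
$$(H^2-\sigma I)\xi=-g,\qquad\|\xi\|=\frac{\rho_\sigma^2}{2\sigma\,m(b)},\qquad\|H\xi\|=\frac{\rho_\sigma}{m(b)}.\tag{3.3}$$

*Proof.* Write $k=k_b$, and denote the supremum in (3.1) by $\mu^2$, with $0<\mu<\infty$.

Let $\|v\|=1$, $t=\|Hv\|$ and $\rho=\rho_\sigma$. The Cauchy–Schwarz inequality gives $(g,v)^2\le\gamma(\sigma)(t^2-\sigma)$. Moreover,
$$\big(\rho t-\tfrac12\rho^2\big)^2-k(\sigma)(t^2-\sigma)=\frac{\rho^2}{\sigma}\big(\sigma-\tfrac12\rho t\big)^2\ge0.$$
Since $\rho<\sqrt2\alpha<2t$, we may take square roots. This proves (3.2), and hence $m(b)\ge\mu$.

Now let $\alpha$ be an eigenvalue. The quotient $k/\gamma$ tends to zero at $0$, so it has a maximizer $\sigma_n$ on $(0,(1-1/n)\alpha^2]$, $n\ge2$. The maximal values $\mu_n^2$ tend to $\mu^2$, and $(k/\gamma)'(\sigma_n)\ge0$. With $\xi_n=-(H^2-\sigma_nI)^{-1}g$ we have $\gamma(\sigma_n)=-(g,\xi_n)$ and $\gamma'(\sigma_n)=\|\xi_n\|^2$. Therefore
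$$-\mu_n^2(g,\xi_n)=k(\sigma_n),\qquad\mu_n^2\|\xi_n\|^2\le k'(\sigma_n)\le1,\qquad \sigma_n\ge\mu_n^2\eta^2.$$
Along a subsequence, $\sigma_n\to\sigma\in(0,\alpha^2]$ and $\xi_n\rightharpoonup\xi$. In the limit,
$$(H^2-\sigma I)\xi=-g,\qquad-\mu^2(g,\xi)=k(\sigma),\qquad\mu^2\|\xi\|^2\le k'(\sigma).\tag{3.4}$$

We can achieve equality in the last relation. If $\sigma<\alpha^2$, it holds because $\sigma$ is an interior maximizer of $k/\gamma$. If $\sigma=\alpha^2$, the first relation shows that the eigenvectors for $\alpha$ are orthogonal to $g$. Adding a suitable multiple of one of them to $\xi$ gives equality and preserves the other two relations.

With $\rho=\rho_\sigma$ we now have $\|\xi\|=\rho^2/(2\sigma\mu)$ and
$$\|H\xi\|^2=\sigma\|\xi\|^2-(g,\xi)=\frac{\sigma k'(\sigma)+k(\sigma)}{\mu^2}=\frac{\rho^2}{\mu^2}.$$
The unit vector $v=\xi/\|\xi\|$ satisfies $\|Hv\|=2\sigma/\rho$ and $|(g,v)|=(2\sigma-\rho^2/2)/\mu$. For this $v$, the maximum in (1.5) is attained at $\min\{b,2\sigma/\rho\}=\rho$ and equals $\mu$. Thus $m(b)=\mu$, and (3.3) holds.

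For general $H$, let $H_\delta$ arise from $H$ by replacing the spectral values in $[\alpha,(1+\delta)\alpha]$ by $\alpha$. Then $\alpha$ is an eigenvalue of $H_\delta$. Marking the quantities that belong to $H_\delta$ by $\delta$, we have $\gamma_\delta\ge\gamma$ and $\|Hv\|\le(1+\delta)\|H_\delta v\|$. The function $P(t)=\max_{0<\rho\le b}(\rho t-\rho^2/2)$ is increasing and satisfies $P(st)\le s^2P(t)$ for $s\ge1$. Hence
$$m(b)\le(1+\delta)^2m_\delta(b)=(1+\delta)^2\mu_\delta\le(1+\delta)^2\mu.$$
Letting $\delta\to0$ proves (3.1). □

**Lemma 3.2.** *It holds $M_{\rm ssc}=m(\alpha)$.*

*Proof.* Since $S(w)=-H^{-1}(g+w)$, we have
$$\varphi(s)=\sup_{\|v\|=1}\frac{|(g,v)|+s}{\|Hv\|}.$$
The inequality $M\le M_{\rm ssc}$ is equivalent to $\varphi(\alpha^2/(2M))\le\alpha/M$. This means $M|(g,v)|\le\alpha\|Hv\|-\alpha^2/2$ for all unit vectors $v$. Because $\|Hv\|\ge\alpha$, that is equivalent to $M\le m(\alpha)$. □

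### Existence beyond the radius of convexity

Convexity of $f\in\mathcal F(M)$ is guaranteed only on $B_{\alpha/M}$. The next lemma may use a larger ball.

**Lemma 3.3.** *Let $b\in[\alpha,\infty]$ and $0<M<m(b)$. Then there is $r>0$ with $Mr<\min\{b,\sqrt2\alpha\}$ such that*
$$\inf_{\|u\|\le r}f(u)<\inf_{\|u\|=r}f(u)\quad\forall f\in\mathcal F(M).$$

*Proof.* Choose $\sigma$ with $\mu:=\sqrt{k_b(\sigma)/\gamma(\sigma)}>M$, and put $r=\rho_\sigma/\mu$. Then $Mr<\rho_\sigma\le\min\{b,\sqrt2\alpha\}$, and (3.2) becomes
$$|(g,v)|+\tfrac12\mu r^2\|v\|\le r\|Hv\|\quad\forall v\in U.\tag{3.5}$$
Let $\|u\|=r$ and $v=H^{-1}u$. From (2.1) and (3.5) we get
$$(f'(u),v)=(g,v)+r^2+(w_f(u),v)\ge\frac{\mu-M}2\,r^2\|v\|\ge\frac{(\mu-M)r^3}{2\|H\|}=:c_1>0.$$
For $0\le t\le\alpha$, the point $u-tv=(I-tH^{-1})u$ lies in $B_r$. Both $f$ and $f''$ are bounded on $B_r$, and $\|v\|\le r/\alpha$. So $f(u-tv)\le f(u)-c_1t+Ct^2$ with $C$ independent of $u$. A fixed small $t$ gives the claim. □

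For the converse direction, we insert the extremal vector of Lemma 3.1 into the cubic (2.3).

**Lemma 3.4.** *Let $\alpha$ be an eigenvalue of $H$, and let $b\in[\alpha,\infty]$. There is a cubic (2.3) with $L=m(b)$ and $p'(x)=0$ for which one of the following holds:*

(i) *$p$ has no local minimum in $U$;*

(ii) *$p''(x)$ is coercive, and $L\|x\|=b<\sqrt2\alpha$.*

*Proof.* Take $\sigma,\xi$ from (3.3), and put $\rho=\rho_\sigma$, $x=H\xi$ and $w=-\sigma\xi$. Then $p'(x)=g+H^2\xi-\sigma\xi=0$, $L=m(b)$ and $L\|x\|=\rho$.

Let $v=\xi/\|\xi\|$ and $a=\|Hv\|=2\sigma/\rho\ge\rho$, and write $\zeta(v)=e^{i\theta}$. Then
$$p''(x)=H-\rho R,\qquad(Rz,z'):=\operatorname{Re}\big(e^{-i\theta}\zeta(z)\zeta(z')\big),\qquad p'''[v,v,v]=-L\cos2\theta.$$
We have $Rv=x/\|x\|=Hv/a$, and therefore $(H-aR)v=0$.

Let $N$ be the kernel of the functional $z\mapsto\operatorname{Re}(e^{-i\theta/2}\zeta(z))$. For $z\in N$ it holds $(Rz,z)\le0$, so that $((H-aR)z,z)\ge\alpha\|z\|^2$. In particular $v\notin N$, and $U=N\oplus\operatorname{span}\{v\}$. It follows that $H-aR$ is positive semidefinite and that its quadratic form vanishes only on $\operatorname{span}\{v\}$.

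If $\rho<a$, then $\rho<\sqrt{2\sigma}$ and hence $\rho=b<\sqrt2\alpha$. Moreover,
$$p''(x)=\Big(1-\frac\rho a\Big)H+\frac\rho a(H-aR)$$
is coercive. This is (ii).

If $\rho=a$, then $a=\sqrt{2\sigma}\le\sqrt2\alpha$, and
$$\cos\theta=\frac{(Hv,v)}a\ge\frac\alpha a\ge\frac1{\sqrt2}.$$
Equality throughout would give $Hv=\alpha v$ and thus $\cos\theta=1$, a contradiction. So $\cos2\theta>0$. Let $u$ be a local minimum of $p$. By Lemma 2.2, $u-x$ is a multiple of $v$ on which $p'''$ vanishes, and hence $u=x$. But $p(x+tv)=p(x)-\frac L6t^3\cos2\theta$, so $x$ is not a local minimum. This is (i). □

In case (ii) with $b=\beta$, the essential spectrum allows us to remove the remaining minimum.

**Theorem 3.5.** *Let Assumption 2.1 hold with $U_{ad}=U$.*

(a) *If $0<M<m(\beta)$, every $f\in\mathcal F(M)$ has a local minimum $\bar u$ with $\|\bar u\|<\sqrt2\alpha/M$.*

(b) *If $M>m(\beta)$, there is $f\in\mathcal F(M)\cap C^\infty(U)$ that has no local minimum in $U$.*

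*Proof.* (a) Take $r$ from Lemma 3.3 with $b=\beta$. Since $Mr<\beta$, the spectral projection $\Pi$ of $H$ for $(-\infty,Mr]$ has finite rank. The function $f(u)+\frac12Mr\|\Pi u\|^2$ is convex on $B_r$, because its Hessian is bounded below there by $H-MrI+Mr\Pi\ge0$. Thus $f$ is weakly sequentially lower semicontinuous on $B_r$ and attains its minimum over $B_r$. By Lemma 3.3, it does so in the interior.

(b) If $\alpha<\beta$, then $\alpha$ is an eigenvalue, and we use Lemma 3.4 with $b=\beta$. In case (i) we take $f=p$. In case (ii) we have a cubic (2.3) with
$$p'(x)=0,\qquad p''(x)\text{ coercive},\qquad L<M,\qquad\beta<M\|x\|.\tag{3.6}$$
If $\alpha=\beta$, then $M>M_{\rm ssc}$ by Lemma 3.2, and (2.6) provides such a cubic as well. It remains to treat (3.6), where $\beta$ is finite.

By Weyl's criterion there is an orthonormal sequence $(e_n)$ with $(H-\beta I)e_n\to0$. Define $Ke_n=e_n/n$, and let $K$ be the identity on the orthogonal complement of the $e_n$. Choose $\kappa>0$ with $\beta+\kappa<M\|x\|$, and set
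$$A_1:=\max\{H,\beta\}+\kappa K,$$
where the maximum is defined by the functional calculus. Then
$$(A_1z,z)>\beta\|z\|^2\quad\forall z\ne0,\qquad(A_1e_n,e_n)\to\beta.\tag{3.7}$$
Moreover, $0\le A_1-H\le(\beta-\alpha+\kappa)I$. Hence $\|A_1-sI-H\|\le\beta+\kappa$ for $0\le s\le\beta+\kappa$.

Choose a smooth path $A(t)$ as follows. It equals $p''(x)$ for $t\le0$ and is a convex combination of $p''(x)$ and $A_1$ for $0\le t\le1$. For $t\ge1$ it equals $A_1-s(t)I$, where $0\le s(t)\le\beta+\kappa$, and $s(t)=\beta+\kappa$ for $t\ge2$. Lemma 2.3 gives $f\in\mathcal F(M)$. This function is quadratic near $x$, so it is $C^\infty$. We show that, for small $\delta$, no point $x+z$ is a local minimum.

- For $\|z\|>2\delta$, the point would be a local minimum of $p$. This contradicts Lemma 2.2 and the coercivity of $p''(x)$.

- For $0<\|z\|\le2\delta$ and $\tau(z)\le1$, formula (2.4) gives $(f'(x+z),z)=(A(\tau)z,z)+O(\delta)\|z\|^2$. This is positive, since $A(t)$ is uniformly coercive for $t\le1$.

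- For $z\ne0$ and $\tau(z)>1$, formula (2.4) shows that $z$ would be a local minimum of $(A_1\cdot,\cdot)$ on the sphere of radius $\|z\|$. On each great circle, a quadratic form is a constant plus a multiple of $\cos(2t-t_0)$. So its local minima on the sphere are global. By (3.7), the infimum is not attained.

- For $z=0$, the Hessian $A_1-(\beta+\kappa)I$ is not positive semidefinite by (3.7). □

In finite dimensions, the critical value itself can be included.

**Corollary 3.6.** *Let $U=U_{ad}=\mathbb R^n$ and $M>0$. The following are equivalent.*

(i) *$\|Hv\|^2>2M\|v\|\,|(g,v)|$ for all $v\ne0$.*

(ii) *The matrix $H^2-\sigma I-\sigma^{-1}M^2gg^T$ is positive definite for some $\sigma>0$.*

(iii) *Every $f\in\mathcal F(M)$ has a local minimum.*

(iv) *Every polynomial $f$ of degree at most three with $f'(0)=g$, $f''(0)=H$ and $M$-Lipschitz Hessian has a local minimum.*

*Proof.* By compactness of the unit sphere, (i) means $M<m(\infty)$. By a Schur complement, the matrix in (ii) is positive definite if and only if $\sigma<\alpha^2$ and $M^2\gamma(\sigma)<\sigma$. Since $k_\infty(\sigma)=\sigma$, formula (3.1) shows that (i) and (ii) are equivalent. Theorem 3.5(a) gives (i)⇒(iii), and (iii)⇒(iv) is clear. If $M\ge m(\infty)$, then Lemma 3.4 with $b=\infty$ contradicts (iv). □

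**Remark 3.7.** The same duality settles the analogous question for equations in $\mathbb R^n$. Let $J$ be invertible, and consider all $C^1$ maps with $F(0)=g$ and $\|F'(u)-J\|\le M\|u\|$. All of them have a zero if and only if
$$\|J^Tv\|^2\ge2M\|v\|\,|(g,v)|\quad\forall v.$$
Indeed, suppose that this fails for a unit vector $v$, with the sign chosen so that $(g,v)>0$. Then $F(u)=g+Ju+\frac M2\|u\|^2v$ satisfies $(F(u),v)>0$ everywhere.

Conversely, put $H=(JJ^T)^{1/2}$, so that the condition reads $M\le m(\infty)$. For $M<m(\infty)$, inequality (3.5) shows that $u\mapsto u-J^{-1}F(u)$ maps $B_r$ into itself. Brouwer's theorem gives a zero of norm less than $\sqrt2\alpha/M$. For $M=m(\infty)$, multiply the remainder $F(u)-g-Ju$ by $t<1$, and let $t\to1$ along a sequence for which these zeros converge.

## 4. Comparison of the critical constants

We keep $U_{ad}=U$ and compare the exact constants with the Kantorovich constant $\alpha/(2\eta)$.

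**Theorem 4.1.** *The function $m$ is non-decreasing, and*
$$\frac\alpha{2\eta}\le\frac{\alpha}{\sqrt{2(\eta^2+\alpha^2\|H^{-2}g\|^2)}}\le m(\alpha)\le m(\infty)\le\min\Big\{\frac2{\sqrt3}\,m(\alpha),\ \frac\alpha\eta\Big\}.\tag{4.1}$$
*If $Hg=\alpha g$, then $m(b)=\alpha/(2\eta)$ for all $b$. Otherwise,*
$$\frac\alpha{2\eta}<m(\alpha)<m(b)\quad\forall b>\alpha.$$

*Proof.* Monotonicity follows from (1.5). Write $\gamma(\sigma)=\int(t^2-\sigma)^{-1}\,d\omega(t)$, where $\omega$ is the spectral measure of $H$ associated with $g$. Put $\sigma_0=\alpha^2/2$, and note that $k_b(\sigma)=\sigma$ for $\sigma\le\sigma_0$. For $t\ge\alpha$ it holds
$$\frac1{t^2-\sigma_0}\le\frac1{t^2}+\frac{\alpha^2}{t^4}\le\frac2{t^2},$$
and the last inequality is strict for $t>\alpha$. Inserting $\sigma_0$ into (3.1) proves the first two inequalities in (4.1). The first one is strict unless $Hg=\alpha g$.

The function $\sigma/\gamma(\sigma)$ increases on $(0,\sigma_0]$, because $\sigma(t^2-\sigma)$ does. So the supremum in (3.1) may be taken over $[\sigma_0,\alpha^2)$. On this interval
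$$k_\alpha(\sigma)=\alpha^2-\frac{\alpha^4}{4\sigma}\ge\frac34\sigma=\frac34k_\infty(\sigma).$$
Together with $\gamma\ge\eta^2$, this gives the last inequality in (4.1).

If $Hg=\alpha g$, then $\sigma/\gamma(\sigma)=\sigma(\alpha^2-\sigma)/\|g\|^2\le\alpha^2/(4\eta^2)$, and all $m(b)$ equal $\alpha/(2\eta)$.

Otherwise $\sigma_0\gamma'(\sigma_0)<\gamma(\sigma_0)$, so $k_\alpha/\gamma$ has a positive derivative at $\sigma_0$. Its supremum therefore equals its supremum over $[\sigma_1,\alpha^2)$ for some $\sigma_1\in(\sigma_0,\alpha^2)$. For $b>\alpha$, the continuous quotient $k_b/k_\alpha$ exceeds $1$ on the compact interval $[\sigma_1,\alpha^2]$. Hence $m(b)>m(\alpha)$. □

So the Kantorovich condition is exact only for $Hg=\alpha g$, although it never loses more than a factor two. The second expression in (4.1) improves it at the price of one more linear solve. For all other data, one of the following two gaps opens.

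**Corollary 4.2.** *Let $Hg\ne\alpha g$.*

(a) *If $\alpha<\beta$, the interval $(m(\alpha),m(\beta))$ is non-empty. For $M$ in this interval, every $f\in\mathcal F(M)$ has a local minimum, but for some $f\in\mathcal F(M)$ no point satisfies SSC.*

(b) *If $\alpha=\beta$, the interval $(m(\alpha),m(\infty))$ is non-empty. For $M$ in this interval, there is a smooth $f\in\mathcal F(M)$ without local minima that has the following property. For every increasing sequence of finite-dimensional subspaces $U_n$ with dense union, $f|_{U_n}$ has a local minimum of norm less than $\sqrt2\alpha/M$ for all large $n$.*

*Proof.* In view of Theorems 2.4, 3.5, 4.1 and Lemma 3.2, only the statement on $U_n$ remains. Lemma 3.3 with $b=\infty$ gives $r$ and $u\in B_r$ with $f(u)<\inf_{\|z\|=r}f(z)$. For large $n$, the orthogonal projection of $u$ onto $U_n$ satisfies the same inequality. The minimum of $f$ over the compact set $B_r\cap U_n$ is then attained at a point of norm less than $r$. □

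The example in [14, Section 3] has a misleading discrete minimum on meshes coarser than a critical size. In (b), misleading discrete minima occur for all sufficiently fine discretizations.

Neither gap can be caused by a cubic objective.

**Theorem 4.3.** *Let $0<M<m(\infty)$, and let $f\in\mathcal F(M)$ be a polynomial of degree at most three. Then some point of $U$ satisfies SSC.*

*Proof.* Take $r$ from Lemma 3.3 with $b=\infty$, and let $d>0$ be the difference of the two infima there. Ekeland's variational principle [6] on $B_r$ gives points $u_n$ with $f(u_n)\to\inf_{B_r}f$ and $f(u)\ge f(u_n)-\|u-u_n\|/n$ for $u\in B_r$. For large $n$ these points are interior, and so $f'(u_n)\to0$.

Let $\|v\|=1$. The line $u_n+tv$ meets the sphere of radius $r$ at one positive and one negative value of $t$, both with $|t|\le2r$. Choose one with $t^3f'''[v,v,v]\le0$. For large $n$, independently of $v$,
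$$\frac d2\le f(u_n+tv)-f(u_n)\le\frac d4+\frac{t^2}2(f''(u_n)v,v).$$
Hence $f''(u_n)\ge\frac d{8r^2}I$. The affine map $f''$ is $M$-Lipschitz. For large $n$, either $f'(u_n)=0$ and $u_n$ satisfies SSC, or (2.2) and Theorem 2.4(a) apply with $u_n$ as base point. □

Between the cubics and $\mathcal F(M)$ lies the class of all objectives with the given data and $M$-Lipschitz Hessian. In finite dimensions, its critical constant for existence is $m(\infty)$ by Corollary 3.6. Its critical constant for SSC lies in $[m(\alpha),m(\infty)]$, which locates it up to a factor $2/\sqrt3$. We do not know its exact value.

## 5. An example with explicit constants

Let $g$ be an eigenvector, $Hg=\lambda g$ with $\lambda\ge\alpha$, and set $\epsilon=\|g\|$. Then $\gamma(\sigma)=\epsilon^2/(\lambda^2-\sigma)$. The function $k_b(\sigma)(\lambda^2-\sigma)$ has its maximum on $(0,\alpha^2]$ at $\min\{\alpha\lambda/2,\alpha^2\}$ for $b=\alpha$, and at $\min\{\lambda^2/2,\alpha^2\}$ for $b=\infty$. Formula (3.1) gives
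$$\epsilon\,m(\alpha)=\begin{cases}\alpha\lambda-\alpha^2/2,&\lambda\le2\alpha,\\[2pt] \frac{\sqrt3}2\,\alpha\sqrt{\lambda^2-\alpha^2},&\lambda\ge2\alpha,\end{cases}\qquad \epsilon\,m(\infty)=\begin{cases}\lambda^2/2,&\lambda\le\sqrt2\alpha,\\[2pt] \alpha\sqrt{\lambda^2-\alpha^2},&\lambda\ge\sqrt2\alpha.\end{cases}$$
The factor $2/\sqrt3$ in (4.1) is attained for $\lambda\ge2\alpha$. The bound $\alpha/\eta$ is asymptotically attained as $\lambda/\alpha\to\infty$. Some values are listed in Table 1.

| $\lambda$ | condition (1.4) | Kantorovich | $m(\alpha)$ | $m(\infty)$ |
|---|---|---|---|---|
| 1 | 0.5 | 0.5 | 0.5 | 0.5 |
| 1.25 | 0.5 | 0.625 | 0.75 | 0.781 |
| 2 | 0.5 | 1 | 1.5 | 1.732 |
| 10 | 0.5 | 5 | 8.617 | 9.950 |
| 100 | 0.5 | 50 | 86.598 | 99.995 |

TABLE 1. Thresholds for $M$ with $\alpha=\epsilon=1$

Such data arise in optimal control. Let $\Omega$ be a bounded Lipschitz domain in $\mathbb R^2$ or $\mathbb R^3$, let $U=L^2(\Omega)$ and $\nu>0$, and consider the reduced functional of
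$$\min\ \tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2,\qquad-\Delta y+y^3=u,\quad y\in H_0^1(\Omega).$$
At $u_h=0$, the control-to-state map has first derivative $G=(-\Delta)^{-1}$ and second derivative zero. Hence $g=-Gy_d$ and $H=\nu I+G^2$, and $\alpha=\beta=\nu$.

If $y_d$ is a Dirichlet eigenfunction with eigenvalue $\Lambda$, the formulas above apply with $\lambda=\nu+\Lambda^{-2}$. Condition (1.4) requires $M\epsilon<\nu^2/2$. For $\nu\le\Lambda^{-2}$, Theorem 2.4 verifies SSC as soon as
$$M\epsilon<\tfrac{\sqrt3}2\,\nu\sqrt{\Lambda^{-4}+2\nu\Lambda^{-2}}.$$
The right-hand side is of first order in $\nu$. If $M\epsilon$ exceeds it, Theorem 3.5 provides an objective with the same data and no local minimum. Any verification beyond this bound must therefore use more information about the problem than $(g,H,M)$.
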